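# Quantum Capacity of Compound Channels with a Late-Informed Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entanglement generation over a finite-dimensional memoryless compound channel whose identity is revealed to sender and receiver only after the transmission. The input cannot depend on the channel, but the sender can still process the system she has kept. In this scenario, unlike for a known channel, forward classical communication can increase the capacity. Without communication, we determine the capacity of every finite set of pairwise compatible channels by a regularized formula. For $N$ such channels with input dimension $d$ it is at most $(\log d)/N$. With free forward communication, the capacity of an arbitrary set is the worst-case one-way distillable entanglement, optimized over single-use inputs. For a suitable erasure channel acting on an unknown subspace, the two capacities are $2^{-\Theta(d)}$ and $\Theta(\log d)$. The capacity without communication remains open for general sets.

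## I. Introduction

The quantum capacity of a known memoryless channel is its regularized coherent information [1], and free classical communication from sender to receiver does not change it [2, 3]. Bjelaković, Boche, and Nötzel [4, 5] extended the capacity formula to compound channels, where the users know only a set $\mathfrak I$ that contains the channel. For uninformed users, an informed decoder, and an informed encoder they found
$$Q(\mathfrak I)=Q_{ID}(\mathfrak I)\le Q_{IE}(\mathfrak I).$$

These scenarios differ in who is informed, and also in when. The decoder needs his information only after the transmission, whereas the informed encoder has hers in advance. The sender of a classical message who is informed afterwards has nothing left to act on. A sender who distributes entanglement still holds one half of it. We therefore ask: *what is knowledge of the channel worth to the encoder if it arrives after the transmission?* This is the situation of a quantum memory whose noise is characterized only at readout.

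Late knowledge can be useful. Suppose that two qubits are sent and the channel delivers either always the first or always the second. Then $Q=0$ by no-cloning. But a sender who transmits halves of two Bell pairs, and later learns which half arrived, obtains one ebit per use.

If the delivered systems are noisy, she has two options. She can build the error correction into the input, or she can distill afterwards and send a classical message. For a known channel these options are equivalent. Here they can be very far apart. Write $Q_L$ for the capacity with a late-informed encoder and no classical communication, $Q_L^{\to}$ for the capacity with free forward communication, and $d$ for the input dimension. We prove the following.

1. Two channels are *compatible* if they are the marginals of one channel with two outputs. For every set of $N<\infty$ pairwise compatible channels we determine $Q_L$ (Theorem IV.1). It is optimal to encode an independent system for each channel, and hence $Q_L\le(\log d)/N$. No joint channel for three or more members is assumed.

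2. For arbitrary $\mathfrak I$,
$$Q_L^{\to}(\mathfrak I)=\sup_\rho\inf_{\mathcal N\in\mathfrak I}D(\rho,\mathcal N)\ \ge\ Q_{IE}(\mathfrak I)/d$$
(Theorem V.3). Here $\rho$ is an input for one channel use, and $D(\rho,\mathcal N)$ is the one-way distillable entanglement of the output of its purification.

3. Consider an erasure channel, with fixed erasure probability in $(0,\frac12)$, that acts on an unknown subspace whose dimension is a small fixed fraction of $d$. Then
$$Q=0,\qquad Q_L=2^{-\Theta(d)},\qquad Q_L^{\to}=\Theta(\log d)$$
(Theorem VI.2). The strict inequality $Q_L<Q_L^{\to}$ already occurs for two channels on two qubits (Theorem VI.3).

### A. Related Work

The formula in item 2 has the shape of the classical compound capacity of Blackwell, Breiman, and Thomasian [6]. Outdated channel knowledge also helps in classical networks [7], but there it is used to adapt later inputs, which our model excludes.

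For a single channel, item 2 reduces to the identity $Q(\mathcal N)=\sup_\rho D(\rho,\mathcal N)$, proved recently in [8, Eq. (D.3)]. We need a form of that identity with a prescribed input marginal (Lemma V.2). We include a proof, but the phenomenon is due to [8]. Our main contributions are items 1 and 3.

The formula in item 1 has the form of the unassisted broadcast region of Dupuis, Hayden, and Li [9], although our channels need not be the marginals of any broadcast channel. Its converse adapts the swap argument by which Chao, Reichardt, Sutherland, and Vidick separate nearly commuting qubits [10]. For compatibility of channels see [11].

### B. Outline

Section II defines the codes and gives lower bounds on $Q_L$. Section III contains the one-shot result behind the coding theorem of Section IV. Section V treats forward communication, and Section VI separates the capacities.

### C. Notation and Conventions

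Hilbert spaces are finite-dimensional, $\log$ has base two, and $h$ is the binary entropy. We write $\mathcal S(\mathcal H)$ for the states on $\mathcal H$ and $\mathcal C(\mathcal H,\mathcal K)$ for the channels from $\mathcal H$ to $\mathcal K$, with $d=\dim\mathcal H$ and $d'=\dim\mathcal K$. A unit vector and its pure state share one symbol. The vector $\psi_\rho$ purifies $\rho$, and $\Phi_k$ is maximally entangled of Schmidt rank $k$.

The coherent information $I(R\rangle B)_\omega=S(\omega_B)-S(\omega_{RB})$ is convex in $\omega$ and does not increase under channels on $B$. Strong subadditivity gives
$$I(R_1\rangle B)+I(R_2\rangle B)\le I(R_1R_2\rangle B),\qquad I(R\rangle B_1)+I(R\rangle B_2)\le0. \tag{1}$$
Twirling a state on $M\otimes M'=\mathbb C^k\otimes\mathbb C^k$ to an isotropic state shows that
$$\operatorname{tr}(\Phi_k\omega)\ge1-\varepsilon\quad\Longrightarrow\quad I(M\rangle M')_\omega\ge(1-2\varepsilon)\log k-1. \tag{2}$$

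We denote by $I_c(\rho,\mathcal N)$ the coherent information of $(\mathrm{id}\otimes\mathcal N)(\psi_\rho)$. If $\|\mathcal N-\mathcal N'\|_\diamond\le\tau\le\frac12$, then by [12, Theorem 11] every $\sigma\in\mathcal S(\mathcal H^{\otimes l})$ satisfies
$$|I_c(\sigma,\mathcal N^{\otimes l})-I_c(\sigma,\mathcal N'^{\otimes l})|\le l\gamma(\tau),\qquad\gamma(\tau):=8\tau\log d'+4h(\tau). \tag{3}$$

## II. Codes and Capacity

Let $\mathfrak I\subset\mathcal C(\mathcal H,\mathcal K)$ be nonempty, and let $M=M'=\mathbb C^{k_l}$. An *$(l,k_l)$-code with late-informed encoder* consists of:

- a state $\Psi$ on $R\otimes\mathcal H^{\otimes l}$, where the system $R$ stays with the sender;
- for each $\mathcal N\in\mathfrak I$, a finite instrument $\{\mathcal A_{\mathcal N,x}\}_x$ from $R$ to $M$;
- for each $\mathcal N$ and $x$, a recovery operation $\mathcal R_{\mathcal N,x}\in\mathcal C(\mathcal K^{\otimes l},M')$.

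The state $\Psi$ does not depend on $\mathcal N$. The error of the code is
$$\varepsilon_l:=1-\inf_{\mathcal N\in\mathfrak I}\sum_x\operatorname{tr}\Big[\Phi_{k_l}\big(\mathcal A_{\mathcal N,x}\otimes(\mathcal R_{\mathcal N,x}\circ\mathcal N^{\otimes l})\big)(\Psi)\Big].$$
The outcome $x$ is the classical message. We call the code *silent* if every instrument has a single outcome. An example of a silent code is a subspace that contains a correctable subsystem for each channel, where the subsystem may depend on the channel.

A rate $q$ is *achievable* if some sequence of codes has $\liminf\frac1l\log k_l\ge q$ and $\varepsilon_l\to0$. The supremum of achievable rates is $Q_L^{\to}(\mathfrak I)$. Restricting to silent codes defines $Q_L(\mathfrak I)$.

The state $\Phi_K$ has fidelity at least $1-k/K$ with $\Phi_k\otimes\Phi_{\lfloor K/k\rfloor}$. Thus a sequence of codes can be cut down locally to prescribed dimensions of any smaller rate. We use this, and the padding of blocks with unused positions, without further comment.

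**Theorem II.1** (Bjelaković, Boche, and Nötzel [5, Theorem 1]). *For every $\mathfrak I$, and for both entanglement transmission and entanglement generation,*
$$Q(\mathfrak I)=Q_{ID}(\mathfrak I)=\lim_{l\to\infty}\frac1l\max_\sigma\inf_{\mathcal N\in\mathfrak I}I_c(\sigma,\mathcal N^{\otimes l}),$$
$$Q_{IE}(\mathfrak I)=\lim_{l\to\infty}\frac1l\inf_{\mathcal N\in\mathfrak I}\max_\sigma I_c(\sigma,\mathcal N^{\otimes l}).$$

By superadditivity, the first limit is a supremum over $l$. By (3), the functions $\mathcal N\mapsto\frac1l\max_\sigma I_c(\sigma,\mathcal N^{\otimes l})$ are equicontinuous on a compact set, so they converge uniformly. Hence $Q_{IE}(\mathfrak I)=\inf_{\mathcal N\in\mathfrak I}Q(\mathcal N)$.

The definitions give $Q\le Q_L\le Q_L^{\to}$. A late-informed encoder can also share time between several codes.

**Lemma II.2.** *If $\mathfrak I=\mathfrak I_1\cup\dots\cup\mathfrak I_n$ with nonempty $\mathfrak I_j$, then $Q_L(\mathfrak I)\ge\frac1n\min_jQ(\mathfrak I_j)$.*

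*Proof.* Split the block into $n$ equal parts, and use an entanglement-generating code for $\mathfrak I_j$ on part $j$. Once $\mathcal N$ is revealed, both parties keep the first part $j$ with $\mathcal N\in\mathfrak I_j$. $\square$

**Corollary II.3.**

1. *If $Q_{IE}(\mathfrak I)>0$, then $Q_L(\mathfrak I)>0$.*
2. *If every $\mathcal N\in\mathfrak I$ has an input $\rho$ of rank two with $I_c(\rho,\mathcal N)\ge q>0$, then $Q_L(\mathfrak I)\ge2^{-Cd}$, where $C$ depends only on $q$.*

*Proof.* 1. Choose $\tau$ with $\gamma(\tau)\le Q_{IE}(\mathfrak I)/2$. Cover $\mathfrak I$ by finitely many balls of radius $\tau$ centered in $\mathfrak I$. By (3) and Theorem II.1, each ball has compound capacity at least $Q_{IE}(\mathfrak I)/2$. Apply Lemma II.2.

2. Choose $\tau\le\frac14$ with $8\tau+2h(2\tau)\le q/2$. The unit sphere of $\mathbb C^2\otimes\mathcal H$ has a $\tau$-net with at most $(3/\tau)^{4d}$ points. By the Alicki–Fannes inequality [13], replacing $\psi_\rho$ by a nearest net point changes the coherent information by at most $8\tau+2h(2\tau)$. Group the channels by net point. Each group has compound capacity at least $q/2$, so $Q_L(\mathfrak I)\ge\frac q2(\tau/3)^{4d}$. $\square$

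## III. One-Shot Result

In a silent code the sender performs only one of her operations, and different operations may act on overlapping parts of $R$. We show that, for pairwise compatible channels, she could have performed all of them.

**Lemma III.1.** *Let $S_1,\dots,S_n$ and $C_1,\dots,C_n$ be contractions such that every $S_i$ commutes with every $C_j$. If $\|(S_i-C_i)\chi\|\le\delta$ for all $i$, then*
$$\|S_n\cdots S_1\chi-C_1\cdots C_n\chi\|\le n\delta.$$

*Proof.* The vector $S_n\cdots S_1\chi$ is within $\delta$ of $S_n\cdots S_2C_1\chi=C_1S_n\cdots S_2\chi$. Continue by induction. $\square$

**Theorem III.2.** *Let $\mathcal T_i\in\mathcal C(\mathcal H,M_i')$, $i=1,\dots,N$, be pairwise compatible, and let $\mathcal A_i\in\mathcal C(R,M_i)$, where $M_i=M_i'=\mathbb C^k$. Suppose that a state $\Psi$ on $R\otimes\mathcal H$ satisfies*
$$\operatorname{tr}\big[\Phi_k(\mathcal A_i\otimes\mathcal T_i)(\Psi)\big]\ge1-\varepsilon\qquad\text{for all }i.$$
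*Then there is a state $\sigma$ on $R_1\otimes\dots\otimes R_N\otimes\mathcal H$, with $R_i=\mathbb C^k$, such that*
$$\operatorname{tr}\big[\Phi_k(\mathrm{id}\otimes\mathcal T_i)(\sigma_{R_i\mathcal H})\big]\ge1-144N^2\varepsilon\qquad\text{for all }i.$$

*Proof.* Enlarge $R$ by a purifying system, and by a pure ancilla for a unitary dilation of each $\mathcal A_i$. We may then assume that $\Psi$ is pure and that each $\mathcal A_i$ is the partial trace for some factorization $R\cong M_i\otimes G_i$. These factorizations depend on $i$.

Introduce new systems $R_i=L_i=\mathbb C^k$ and set
$$\xi:=\Psi\otimes\bigotimes_{i=1}^N(\Phi_k)_{R_iL_i}.$$
Let $S_i$ be the unitary on $R\otimes R_i$ that swaps $M_i$ with $R_i$. Let $S_i'$ swap $M_i'$ with $L_i$, and put $C_i:=(\mathcal T_i^*\otimes\mathrm{id})(S_i')$. Since $\mathcal T_i^*$ is unital and completely positive, $C_i$ is a contraction. It acts on $\mathcal H\otimes L_i$, so it commutes with every $S_j$.

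Let $V:\mathcal H\to M_i'\otimes E$ be any Stinespring isometry of $\mathcal T_i$, and let $\Pi_i$ project $M_i\otimes M_i'$ onto $\Phi_k$. By assumption, $\|(\mathbf 1-\Pi_i)V\xi\|\le\sqrt\varepsilon$. The vector $\Pi_iV\xi$ has the tensor factor $(\Phi_k)_{M_iM_i'}\otimes(\Phi_k)_{R_iL_i}$, on which $S_i$ and $S_i'$ agree. Therefore
$$\|(S_i-S_i')V\xi\|\le2\sqrt\varepsilon. \tag{4}$$
Applying $V^*$ gives
$$\|(S_i-C_i)\xi\|\le2\sqrt\varepsilon. \tag{5}$$

Now let $i\ne j$. By compatibility, a single isometry $V:\mathcal H\to M_i'\otimes M_j'\otimes E$ dilates both $\mathcal T_i$ and $\mathcal T_j$. The unitaries $S_i'$ and $S_j'$ commute with each other and with $S_i$ and $S_j$. Using (4) twice, we find that both $S_iS_jV\xi$ and $S_jS_iV\xi$ are within $4\sqrt\varepsilon$ of $S_i'S_j'V\xi$. Hence $\|(S_iS_j-S_jS_i)\xi\|\le8\sqrt\varepsilon$. Together with (5) this yields
$$\|(S_i-C_i)S_j\xi\|\le10\sqrt\varepsilon\qquad(i\ne j). \tag{6}$$

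The bounds (5) and (6) no longer refer to a joint channel, so we can combine them for different pairs. Fix $j$, and apply Lemma III.1 to $\xi$ and to $S_j\xi$. The vector
$$S_jC_1\cdots C_{j-1}\xi=C_1\cdots C_{j-1}S_j\xi$$
is within $2(j-1)\sqrt\varepsilon$ of $S_jS_{j-1}\cdots S_1\xi$, and within $10(j-1)\sqrt\varepsilon$ of $S_{j-1}\cdots S_1S_j\xi$. Thus the vectors
$$\zeta:=S_N\cdots S_1\xi,\qquad\zeta_j:=S_N\cdots S_{j+1}S_{j-1}\cdots S_1S_j\xi$$
satisfy $\|\zeta-\zeta_j\|\le12(j-1)\sqrt\varepsilon$.

The operators $S_i$ with $i\ne j$ do not act on $R_j\otimes\mathcal H$. So the marginal of $\zeta_j$ on $R_j\otimes\mathcal H$ is $(\mathcal A_j\otimes\mathrm{id})(\Psi)$. On this space let $\Delta_j:=\mathbf 1-(\mathrm{id}\otimes\mathcal T_j^*)(\Phi_k)$, so that $0\le\Delta_j\le\mathbf 1$. Then
$$\|\Delta_j^{1/2}\zeta\|\le\|\Delta_j^{1/2}\zeta_j\|+\|\zeta-\zeta_j\|\le\sqrt\varepsilon+12(j-1)\sqrt\varepsilon\le12N\sqrt\varepsilon.$$
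Take $\sigma$ to be the marginal of $\zeta$ on $R_1\otimes\dots\otimes R_N\otimes\mathcal H$. $\square$

## IV. Coding Theorem Without Communication: Finite, Pairwise Compatible Case

For $\mathfrak I=\{\mathcal N_1,\dots,\mathcal N_N\}$ define
$$J_l(\mathfrak I):=\sup_\sigma\min_{1\le i\le N}I(R_i\rangle B^l)_{(\mathrm{id}\otimes\mathcal N_i^{\otimes l})(\sigma)}.$$
Here $B^l$ is the channel output. The supremum is over systems $R_1,\dots,R_N$ and states $\sigma$ on $R_1\otimes\dots\otimes R_N\otimes\mathcal H^{\otimes l}$. The sequence $J_l$ is superadditive and $0\le J_l\le l\log d$, so $J_l/l$ converges to its supremum.

**Theorem IV.1** (Capacity without Communication). *If $\mathcal N_1,\dots,\mathcal N_N$ are pairwise compatible, then*
$$Q_L(\mathfrak I)=\lim_{l\to\infty}\frac1lJ_l(\mathfrak I).$$
*If moreover $\mathcal N_i=\mathcal D_i\circ\mathcal M$ for channels $\mathcal M,\mathcal D_1,\dots,\mathcal D_N$, then*
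$$\frac{Q_{IE}(\mathfrak I)}N\le Q_L(\mathfrak I)\le\frac{Q(\mathcal M)}N. \tag{7}$$
*The choice $\mathcal M=\mathrm{id}$ is always possible and gives $Q_L(\mathfrak I)\le(\log d)/N$.*

*Proof.* For the converse, take a silent code with error $\varepsilon_l$. Compatibility is preserved by tensor powers and by processing the outputs. So Theorem III.2 applies to $\mathcal T_i=\mathcal R_{\mathcal N_i}\circ\mathcal N_i^{\otimes l}$. By (2) and data processing,
$$J_l(\mathfrak I)\ge(1-288N^2\varepsilon_l)\log k_l-1.$$
Since $N$ is fixed and $\varepsilon_l\to0$, every achievable rate is at most $\lim J_l/l$.

For the direct part, let $0<q<J_m/m$. Choose $\sigma$ for which all $N$ coherent informations exceed $mq$. By the hashing inequality [14], for each $i$ there is a one-way protocol that distills $\Phi_k$, with $k=\lfloor2^{nmq}\rfloor$, from $n$ copies of the state on $R_iB^m$. Its error is at most some $\delta_n\to0$. It consists of an instrument on $R_i^{\otimes n}$, with outcome $x_i$ and output $M_i$, followed by a recovery operation depending on $x_i$.

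The $N$ instruments act on different systems, so all of them can be applied to $\sigma^{\otimes n}$ before the transmission. Averaged over $x=(x_1,\dots,x_N)$, the sum of the $N$ errors is at most $N\delta_n$. Fix an outcome $x$ for which the sum is at most $N\delta_n$, and let $\Psi$ be the corresponding state on $M_1\otimes\dots\otimes M_N\otimes\mathcal H^{\otimes mn}$. When $\mathcal N_i$ is revealed, the sender keeps $M_i$ and the receiver uses the recovery operation for $x_i$. This silent code achieves the rate $q$.

The first inequality in (7) is Lemma II.2. For the second, let $C^l$ be the output of $\mathcal M^{\otimes l}$. Data processing, (1), and convexity give, for every $\sigma$,
$$\sum_iI(R_i\rangle B^l)_{(\mathrm{id}\otimes\mathcal N_i^{\otimes l})(\sigma)}\le\sum_iI(R_i\rangle C^l)\le I(R_1\cdots R_N\rangle C^l)\le lQ(\mathcal M).\qquad\square$$

*Remark.* The upper bound in (7) applies to any set that contains $N$ such channels. Its proof uses both the vanishing error and the complete absence of a classical message. We do not know whether it survives a message of $o(l)$ bits.

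## V. Coding Theorem With Forward Communication: General Case

### A. One-Way Distillation

Let $D^{\to}(\omega)$ be the entanglement distillable from a state $\omega$ on $RB$ with classical communication from $R$ to $B$, and put
$$D(\rho,\mathcal N):=D^{\to}\big((\mathrm{id}\otimes\mathcal N)(\psi_\rho)\big).$$
Three properties follow directly from the operational definition.

- **(a)** If a one-way protocol turns $\omega$ into $\omega'$ with probability $p$, and the sender knows when it succeeds, then $D^{\to}(\omega)\ge pD^{\to}(\omega')$.
- **(b)** $D^{\to}(\omega^{\otimes l})=lD^{\to}(\omega)$.
- **(c)** $D^{\to}(\omega_{R_1R_2B_1B_2})\ge D^{\to}(\omega_{R_1B_1})+D^{\to}(\omega_{R_2B_2})$, also for correlated states. Indeed, protocols for the two marginals can be run side by side, and the total error is at most the sum of their errors.

If $\rho\ge p\rho'$, a filter on the reference system turns $\psi_\rho$ into $\psi_{\rho'}$ with probability $p$. By (a),
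$$\rho\ge p\rho'\quad\Longrightarrow\quad D(\rho,\mathcal N)\ge pD(\rho',\mathcal N). \tag{8}$$

Devetak and Winter [14] proved that
$$D^{\to}(\omega)=\sup_{n,\{K_x\}}\frac1n\sum_xp_xI(R^n\rangle B^n)_{\omega_x},\qquad p_x\omega_x=K_x\omega^{\otimes n}K_x^*, \tag{9}$$
where the finitely many $K_x$ act on $R^n$ and $\sum_xK_x^*K_x=\mathbf 1$. In particular $D^{\to}(\omega)\ge I(R\rangle B)_\omega$. Also, $D^{\to}$ is a supremum of continuous functions, so it is lower semicontinuous.

For $D(\rho,\mathcal N)$, the sum in (9) equals $\sum_xp_xI_c(\rho_x,\mathcal N^{\otimes n})$. The decomposition $\rho^{\otimes n}=\sum_xp_x\rho_x$ is determined by the $K_x$ and does not depend on $\mathcal N$. With (3) we obtain, for $\|\mathcal N-\mathcal N'\|_\diamond\le\tau\le\frac12$,
$$D(\rho,\mathcal N)\le Q(\mathcal N),\qquad|D(\rho,\mathcal N)-D(\rho,\mathcal N')|\le\gamma(\tau). \tag{10}$$

We also use universal hashing [15]. For any set of states on a fixed system $RB$, one-way protocols achieve every rate below the infimum of $I(R\rangle B)$, with error tending to zero uniformly on the set.

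### B. Inputs with a Prescribed Marginal

**Lemma V.1.** *Fix $\mathcal N$ and a full-rank state $\rho$, with purification $\psi$ on $R\otimes\mathcal H$, $R\cong\mathcal H$. If a state $\psi'$, possibly mixed, satisfies $\|\psi'-\psi\|_1\le\varepsilon$, then as $\varepsilon\to0$,*
$$D^{\to}\big((\mathrm{id}\otimes\mathcal N)(\psi')\big)\ge D(\rho,\mathcal N)-O\big(\varepsilon\log\tfrac1\varepsilon\big).$$

*Proof.* The operator $K=\psi_R^{1/2}(\psi'_R)^{-1/2}$ equals $\mathbf 1+O(\varepsilon)$. The filter $K/\|K\|$ produces the state $\psi''=K\psi'K^*$ with probability $1-O(\varepsilon)$. This state has marginal $\psi_R$ and is within $O(\varepsilon)$ of $\psi$.

Since $\psi$ has full Schmidt rank, the Choi isomorphism gives $\psi''=(\mathrm{id}\otimes\mathcal E)(\psi)$ for a channel $\mathcal E$ with $\|\mathcal E-\mathrm{id}\|_\diamond=O(\varepsilon)$. Apply (a), and then (10) with $\mathcal N'=\mathcal N\circ\mathcal E$. $\square$

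The next lemma is the version of the identity of [8] that we need. The proof uses a modified square-root measurement, in the spirit of the convex-split method [16], and Hoeffding's decomposition of U-statistics [17].

**Lemma V.2** (Cf. [8]). *Let $\sigma\in\mathcal S(\mathcal H^{\otimes m})$ have one-site marginals $\sigma_1,\dots,\sigma_m$, and let $\rho=\frac1m\sum_s\sigma_s$. Then every channel $\mathcal N$ satisfies*
$$D(\sigma,\mathcal N^{\otimes m})\le mD(\rho,\mathcal N).$$

*Proof.* The state $\sigma$ is supported on $(\operatorname{supp}\rho)^{\otimes m}$, so we may assume that $\rho$ has full rank. Let $\psi$ be as in Lemma V.1. Choose an operator $A$ on $R^{\otimes m}$ such that $A\psi^{\otimes m}$ purifies $\sigma$.

Let $l>m$ and $\Omega=\psi^{\otimes l}$. All $O$-constants below are independent of $l$. Let $\mathsf T$ be the set of ordered $m$-tuples of distinct sites in $\{1,\dots,l\}$, and let $A_T$ denote $A$ acting on the sites $T$. Set
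$$W:=\frac1{|\mathsf T|}\sum_{T\in\mathsf T}A_T^*A_T-\mathbf 1\ \ge\ -\mathbf 1.$$

We first estimate the moments of $W$. Call an operator $Y$ on $R$ *centered* if $\langle\psi,Y\psi\rangle=0$. Expand $A^*A$ in tensor products of identities and centered operators. The constant term is $\|A\psi^{\otimes m}\|^2=1$. The term $Y_s$ supported on site $s$ alone satisfies
$$\langle\psi,(Y_s\otimes X)\psi\rangle=\operatorname{tr}\big((\sigma_s-\rho)X\big)$$
for every operator $X$ on $\mathcal H$. Summing over $s$ and using the full Schmidt rank of $\psi$ gives $\sum_sY_s=0$. So the one-site terms cancel in $W$, and
$$W=\sum_{2\le|S|\le m}W_S,\qquad\|W_S\|=O(l^{-|S|}),$$
where $W_S$ is a sum of tensor products of centered operators on the sites in $S$.

The expectation $\langle\Omega,W_{S_1}\cdots W_{S_n}\Omega\rangle$ vanishes if some site lies in exactly one of the sets. Of the remaining tuples, $O(l^{a/2})$ have total size $\sum_i|S_i|=a$, and each contributes $O(l^{-a})$. Since $a\ge2n$, we get $\langle\Omega,W^n\Omega\rangle=O(l^{-n})$ for fixed $n$. Thus
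$$\|W\Omega\|=O(l^{-1}),\qquad\|W^2\Omega\|=O(l^{-2}). \tag{11}$$

Let $\Pi_t$ project the $t$-th pair onto $\psi$. The vector $W\Omega$ is permutation invariant and lies in the spectral subspace $\sum_t(\mathbf 1-\Pi_t)\le m$. Hence
$$\|(\mathbf 1-\Pi_t)W\Omega\|^2\le\frac ml\|W\Omega\|^2=O(l^{-3}). \tag{12}$$

Now put $G=(\mathbf 1+W/2)^{-1}$. Then $\|G\|\le2$ and $G=\mathbf 1-W/2+GW^2/4$. By (11) and (12),
$$\|G\Omega-\Omega\|=O(l^{-1}),\qquad\|(\mathbf 1-\Pi_t)G\Omega\|=O(l^{-3/2}). \tag{13}$$
The operators $K_T=|\mathsf T|^{-1/2}A_TG$ satisfy
$$\sum_TK_T^*K_T=(\mathbf 1+W)G^2=\mathbf 1-W^2G^2/4\le\mathbf 1.$$
With one failure outcome added, they form a measurement on $R^{\otimes l}$. By (11) it succeeds on $\Omega$ with probability $p=1-O(l^{-2})$.

Let the sender perform this measurement on $(\mathrm{id}\otimes\mathcal N^{\otimes l})(\Omega)$ and announce $T$. Both parties move the sites $T$ to the front. By permutation invariance they then share $(\mathrm{id}\otimes\mathcal N^{\otimes l})(\chi)$, where $\chi=p^{-1/2}A_{(1,\dots,m)}G\Omega$.

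By (13), the marginal of $\chi$ on the first $m$ pairs converges to $A\psi^{\otimes m}$. Its marginal on each other pair is within $O(l^{-3/2})$ of $\psi$ in trace norm. Properties (a)–(c), lower semicontinuity, and Lemma V.1 give
$$lD(\rho,\mathcal N)\ge p\Big[D(\sigma,\mathcal N^{\otimes m})-o(1)+(l-m)\big(D(\rho,\mathcal N)-O(l^{-3/2}\log l)\big)\Big].$$
Since $l(1-p)\to0$, letting $l\to\infty$ proves the claim. $\square$

### C. The Coding Theorem

**Theorem V.3** (Capacity with Forward Communication). *For every $\mathfrak I\subset\mathcal C(\mathcal H,\mathcal K)$,*
$$Q_L^{\to}(\mathfrak I)=\sup_{\rho\in\mathcal S(\mathcal H)}\inf_{\mathcal N\in\mathfrak I}D(\rho,\mathcal N).$$
*Consequently $Q_{IE}(\mathfrak I)/d\le Q_L^{\to}(\mathfrak I)\le Q_{IE}(\mathfrak I)$.*

*Proof.* For the converse, take a code with error $\varepsilon_l$. We may assume that $\Psi$ is pure. Let $\sigma$ be its marginal on $\mathcal H^{\otimes l}$, and let $\rho$ be the average one-site marginal of $\sigma$. For each $\mathcal N$, the code applies a one-way protocol to $(\mathrm{id}\otimes\mathcal N^{\otimes l})(\Psi)$. By (2), (9), property (a), and Lemma V.2,
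$$(1-2\varepsilon_l)\log k_l-1\le D(\sigma,\mathcal N^{\otimes l})\le lD(\rho,\mathcal N).$$
The state $\rho$ is the same for all $\mathcal N$, so the converse follows.

For the direct part, fix $\rho$ and $0<q<q'<\inf_{\mathcal N}D(\rho,\mathcal N)$. The sender uses $\Psi=\psi_\rho^{\otimes l}$. Choose $\tau$ with $q'-\gamma(\tau)>q$, and cover $\mathfrak I$ by finitely many balls of radius $\tau$ centered in $\mathfrak I$.

For each center, (9) supplies a block length $n$ and an instrument whose average coherent information is at least $nq'$. By (3), this average is at least $n(q'-\gamma(\tau))$ throughout the ball. Once $\mathcal N$ is revealed, the parties select the first ball containing it. The sender applies the corresponding instrument to consecutive blocks and announces the outcomes. Universal hashing then achieves the rate $q$ uniformly on that ball. There are finitely many balls, so $\varepsilon_l\to0$.

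The bound $Q_L^{\to}\le Q_{IE}$ follows from (10). For the lower bound, Lemma V.2 and $D\ge I_c$ give $\sup_\rho D(\rho,\mathcal N)\ge Q(\mathcal N)$. Since $\mathbf 1/d\ge\rho/d$ for every $\rho$, (8) yields $D(\mathbf 1/d,\mathcal N)\ge Q(\mathcal N)/d$. $\square$

## VI. Separation of the Capacities

Let $\mathcal G$ be a completely positive, trace non-increasing map. Add an erasure state $e$ orthogonal to its output space, and define the channel
$$\overline{\mathcal G}(a):=\mathcal G(a)+\big(\operatorname{tr}a-\operatorname{tr}\mathcal G(a)\big)e.$$
For $\mathcal G=\eta\,\mathrm{id}$ on $\mathbb C^r$ this is the erasure channel. For $\eta\ge\frac12$ its capacity is $(2\eta-1)\log r$, which is the coherent information of the maximally mixed input [18].

**Lemma VI.1.** *If $\mathcal G+\mathcal G'$ is trace non-increasing, then $\overline{\mathcal G}$ and $\overline{\mathcal G'}$ are compatible.*

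*Proof.* They are the marginals of the channel
$$a\mapsto\mathcal G(a)\otimes e+e\otimes\mathcal G'(a)+\big(\operatorname{tr}a-\operatorname{tr}\mathcal G(a)-\operatorname{tr}\mathcal G'(a)\big)\,e\otimes e.\qquad\square$$

### A. Erasure on an Unknown Subspace

For a projection $P$ on $\mathcal H=\mathbb C^d$ let
$$\mathcal N_P(a):=\eta PaP+\operatorname{tr}\big((\mathbf 1-\eta P)a\big)e.$$
Let $\mathfrak E$ be the set of all $\mathcal N_P$ with $P$ of rank $r$.

**Theorem VI.2** (Exponential Separation). *Let $\frac12<\eta<1$, $t=\frac1\eta-1$, and $2\le r\le t^2(d-1)/72$. Then*
$$Q(\mathfrak E)=0,\qquad 2^{-Cd}\le Q_L(\mathfrak E)\le\exp\!\big(-t^2(d-1)/8\big)\log d,$$
$$Q_L^{\to}(\mathfrak E)=\frac rd(2\eta-1)\log r,\qquad Q_{IE}(\mathfrak E)=(2\eta-1)\log r,$$
*where $C$ depends only on $\eta$. In particular, for fixed $\eta$ and the largest admissible $r$, we have $Q_L(\mathfrak E)=2^{-\Theta(d)}$ and $Q_L^{\to}(\mathfrak E)=\Theta(\log d)$ as $d\to\infty$.*

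*Proof.* Put $c=(2\eta-1)\log r$. The channel $\mathcal N_P$ measures $\{P,\mathbf 1-P\}$. On the first outcome it applies an $r$-dimensional erasure channel, and on the second it outputs $e$. Conditioning on the outcomes in $n$ uses and applying convexity gives
$$I_c(\sigma,\mathcal N_P^{\otimes n})\le c\sum_{s=1}^n\operatorname{tr}(P\sigma_s).$$
Hence $Q(\mathcal N_P)\le c$. The right-hand side is linear in $\sigma$, so (9) also gives $D(\rho,\mathcal N_P)\le c\operatorname{tr}(P\rho)$.

On the other hand, $I_c(P/r,\mathcal N_P)=c$, and (8) gives $D(\mathbf 1/d,\mathcal N_P)\ge cr/d$. Every $\rho$ satisfies $\min_P\operatorname{tr}(P\rho)\le r/d$. This determines $Q_{IE}$ and, by Theorem V.3, $Q_L^{\to}$.

The maximally mixed state on a two-dimensional subspace of $P\mathcal H$ has coherent information $2\eta-1$. So Corollary II.3 gives the lower bound on $Q_L$.

For the upper bound we find many pairwise compatible members. Two projections satisfy $\|P+P'\|\le1+\|PP'\|$. If $\|PP'\|\le t$, then $\eta(P+P')\le\mathbf 1$, and $\mathcal N_P$ and $\mathcal N_{P'}$ are compatible by Lemma VI.1.

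Fix $P$ and let $P'=UPU^*$ with $U$ Haar distributed. The unit sphere of $P\mathcal H$ has a $\frac14$-net with at most $9^{2r}$ points, and $\|PP'\|\le2\max|\langle x,Uy\rangle|$, where $x$ and $y$ range over the net. For fixed unit vectors, $|\langle x,Uy\rangle|$ exceeds $t/2$ with probability $(1-t^2/4)^{d-1}$. Since $4\ln9<9$, the assumption on $r$ gives
$$\Pr\big(\|PP'\|>t\big)\le9^{4r}\exp\!\big(-t^2(d-1)/4\big)\le\exp\!\big(-t^2(d-1)/8\big)=:\beta.$$
The distribution of $P'$ does not depend on $P$. By the union bound, any collection of fewer than $1/\beta$ projections with pairwise overlaps $\|PP'\|\le t$ can be enlarged. So $\mathfrak E$ contains $N\ge1/\beta$ pairwise compatible channels, and Theorem IV.1 gives $Q_L(\mathfrak E)\le\beta\log d$.

Finally, $\mathfrak E$ contains a compatible pair. By (1), the coherent informations of its two members have a nonpositive sum for every input and block length. Hence $Q(\mathfrak E)=0$ by Theorem II.1. $\square$

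*Remark.* For the finite set $\mathfrak I$ constructed in the proof, the silent capacity is known almost exactly. Each member is obtained by processing the output of the $d$-dimensional erasure channel, so (7) reads
$$(2\eta-1)\frac{\log r}N\le Q_L(\mathfrak I)\le(2\eta-1)\frac{\log d}N.$$
When $r$ is proportional to $d$, the ratio of these bounds tends to one.

*Remark.* The separation needs $\eta<1$. For $\eta=1$ the sender can transmit halves of maximally entangled pairs and later measure $\{P^T,\mathbf 1-P^T\}$ on her halves. She thereby finds exactly the positions that the receiver obtained. Hence $Q_L=Q_L^{\to}=\frac rd\log r$ in that case.

### B. Two Channels on Two Qubits

**Theorem VI.3.** *There is a set $\mathfrak I$ of two channels with $d=4$ such that*
$$Q(\mathfrak I)=0,\qquad Q_L(\mathfrak I)=\tfrac1{14}<\tfrac5{63}\le Q_L^{\to}(\mathfrak I),\qquad Q_{IE}(\mathfrak I)=\tfrac17.$$

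*Proof.* On the first qubit let
$$u_\pm=\frac1{\sqrt5}\begin{pmatrix}2\\ \pm1\end{pmatrix},\qquad F_\pm=\frac18\begin{pmatrix}1&\mp2\\ \mp2&4\end{pmatrix}.$$
Then $F_\pm\ge0$, $F_\pm u_\pm=0$, and $F_++F_-=\operatorname{diag}(\frac14,1)$. Define $\mathcal N_\pm=\overline{\mathcal G_\pm}$, where
$$\mathcal G_\pm(a)=\tfrac47\operatorname{tr}_1\big[((\mathbf 1-F_\pm)\otimes\mathbf 1)a\big].$$
Since $\frac47(2\cdot\mathbf 1-F_+-F_-)\le\mathbf 1$, the two channels are compatible. As before, this gives $Q(\mathfrak I)=0$.

Let $\mathcal M$ measure $\{F_+,F_-,\mathbf 1-F_+-F_-\}$ on the first qubit, output the result, and send the second qubit through the erasure channel with $\eta=\frac47$. Conditioning on the measurement results shows that $Q(\mathcal M)\le\frac17$. The channel $\mathcal N_\pm$ is obtained from $\mathcal M$ by erasing the qubit when the result is $\pm$ and then discarding the result.

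The input $\rho_\pm=u_\pm\otimes\mathbf 1/2$ has $I_c(\rho_\pm,\mathcal N_\pm)=\frac17$. Thus $Q_{IE}(\mathfrak I)=Q(\mathcal M)=\frac17$, and (7) gives $Q_L(\mathfrak I)=\frac1{14}$.

The state $\rho=\operatorname{diag}(\frac23,\frac13)\otimes\mathbf 1/2$ satisfies $\rho\ge\frac59\rho_\pm$ for both signs. By (8) and Theorem V.3, $Q_L^{\to}(\mathfrak I)\ge\frac59\cdot\frac17$. $\square$
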